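# Kernel Truncation as a Computational Barrier for Joint Kernel Entropic Gromov–Wasserstein Alignment: Tight Bounds under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhu and Shi bound the estimation error of joint kernel entropic Gromov–Wasserstein alignment (JK-EGW) by a sampling term that grows exponentially in a truncation rank, plus the tail of the kernel beyond that rank. We show that this trade-off is statistically avoidable but, at small regularization, computationally necessary.

Fix a mildly regular stationary kernel of infinite rank on $[0,1]^d$, with $d\ge2$, and a bounded latent space of dimension at least two. Let $\mathsf r(\delta)$ be the rank needed to truncate the kernel with error $\delta$. Additive accuracy $\delta$ is attainable in time $\delta^{-C\mathsf r(\delta/C)}$, up to polynomial factors. Under the exponential time hypothesis (ETH), time $\delta^{-c\,\mathsf r(\delta^c)}$ does not suffice when the regularization is at most $\delta$ and the data and reference are worst-case. The two exponents have the same order for the RBF, periodized RBF and rational quadratic kernels.

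For the periodized RBF kernel, randomized ETH then implies that the best polynomial-time risk from $n$ samples, uniformly over distributions, references and regularization, is $\exp(-\Theta((\log n)^{2/(d+2)}))$. The plug-in estimator converges at a polynomial rate. For the two RBF kernels, we also show that the barrier disappears when the reference has a bounded number of atoms: a branching version of alternating minimization is then a fully polynomial additive approximation scheme.

**Keywords:** Gromov–Wasserstein optimal transport, multimodal alignment, finite-rank approximation, statistical–computational gaps

## 1 Introduction

Multimodal alignment places observations of different types in one latent space, so that related observations lie close together. The JK-EGW method of Wu, Zhu and Shi (2026) couples each modality to a prescribed latent distribution. It penalizes squared latent distances, weighted by an affinity kernel, and adds an entropic term of strength $\epsilon$.

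Their analysis replaces the kernel by a rank-$R$ Mercer expansion with uniform error $\eta_R$. For a bounded latent space and $\epsilon\le1$, their Theorem 5 and its proof bound the error of the empirical optimal value by

$$C_R\,\epsilon^{-2R-O(1)}\,n^{-1/2}+C\eta_R. \tag{1}$$

Suppose that we want accuracy $\delta$, and take $\epsilon\le\delta$ to keep the regularization bias small. Then (1) asks for $\delta^{-\Omega(R)}$ samples, where $\eta_R\le\delta$. This is superpolynomial for every kernel of infinite rank. Can the trade-off in (1) be improved?

Without a limit on running time it can, since a standard stability argument gives a polynomial rate with no truncation term. Our main result is that the rank returns as the exponent of the running time. For polynomial-time estimators, the rank-dependent exponent in (1) reflects a real obstruction.

The difficulty is that the kernel and all dimensions are fixed, so a reduction cannot choose its cost matrix. A fixed smooth kernel is dominated by a few low frequencies, whereas a tight lower bound must use even the frequencies whose eigenvalues are a power of $\delta$. We use the marginal constraints to make many points move together along long cycles. The cycles are designed so that all of these frequencies act with equal strength.

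When the reference has few atoms, all cycles are short. For the RBF kernels we prove that a bounded number of frequencies then controls every near-optimal coupling, at every accuracy.

Our contributions are as follows.

1. For every fixed kernel satisfying Assumption 1, in input and latent dimensions at least two, we bound the worst-case complexity of JK-EGW above and below in terms of the truncation rank. The lower bound assumes ETH and $\epsilon\le\delta$ (Theorem 3).
2. In the same setting, under randomized ETH, we determine the best polynomial-time risk, uniform over $\epsilon$, up to a constant factor in its logarithm. It is slower than every power of $n$ (Theorem 4).
3. For the RBF and periodized RBF kernels and references with $L$ atoms, we give a global algorithm with $\delta^{-O(L^d)}$ linear transport solves, for every $\epsilon\in[0,1]$ (Theorem 7).

### 1.1 Related Works

**Hardness of alignment.** Breitung, Gervens and Pörzgen (2026) and Soh (2026) prove that the Gromov–Wasserstein (GW) distance between finite metric spaces is NP-hard to compute. Khot and Naor (2009) study the hardness of approximating kernel clustering. In these results the metric or kernel matrix is part of the input. We know of no earlier tight running-time bound for GW-type alignment with a fixed kernel of infinite rank.

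**Low-rank quadratic optimization.** The closest lower bounds concern Euclidean norm maximization over zonotopes. Dewasurendra and Jayawardhana (2026) and Das et al. (2026) prove W[1]-hardness in the dimension, and the latter exclude a sublinear exponent under ETH. Our Lemma 9 is an easier variant that allows linear terms, with the standard grouping of variables used by Chen et al. (2006). The new step is to realize such problems inside one fixed kernel with only polynomial loss.

Gridding the concave directions goes back at least to Vavasis (1992). Variational liftings of GW appear in Zhang et al. (2024) and Houry, Feydy and Vialard (2026). Theorem 3(a) combines these known ideas. The proof of Theorem 7 uses the classical conformal decomposition of flows (Rockafellar, 1984).

**Statistics versus computation.** Niles-Weed and Rigollet (2022) give a statistical-query lower bound for spiked transport in growing dimension. Wang, Boedihardjo and Xie (2024) prove dimension-free rates and NP-hardness for kernel max-sliced Wasserstein distances. Our gap already appears in the plane, and we identify the polynomial-time rate. The plug-in bound in Theorem 4(a) is a routine use of the shadow construction of Eckstein and Nutz (2022).

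### 1.2 Notation

The number of modalities $M\ge1$, the dimensions $d,d_z\ge2$ and the kernel are fixed. Constants $c,C$ and asymptotic notation may depend on them. Running time is counted in bit operations, and $\mathrm{poly}$ denotes a polynomial in the input length and $1/\delta$, where $0<\delta\le1/2$.

ETH implies that, for some rational $c_E>0$, 3-colorability of $m$-vertex graphs cannot be decided in time $O(2^{c_Em})$ (Impagliazzo, Paturi and Zane, 2001). Randomized ETH gives the same conclusion for bounded-error algorithms. We use the hypotheses only in this form.

## 2 JK-EGW with a Fixed Kernel

### 2.1 Problem formulation

Each modality has a distribution $\mu^i$ on $\mathcal X=[0,1]^d$. The reference $\nu$ is supported in the unit ball of $\mathbb R^{d_z}$. As in the synthetic experiment of Wu et al., the affinity between modalities $i$ and $j$ is $\gamma_{ij}k(x,x')$. Here $(\gamma_{ij})$ is a fixed rational positive semidefinite matrix with nonnegative entries and unit diagonal.

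For couplings $\pi^i\in\Gamma(\mu^i,\nu)$, set

$$F(\pi)=\sum_{i,j}\gamma_{ij}\iint k(x,x')\|z-z'\|^2\,d\pi^i(x,z)\,d\pi^j(x',z')+\epsilon\sum_iD_{\rm KL}(\pi^i\,\|\,\mu^i\otimes\nu),$$

and let $S_\epsilon=\inf_\pi F(\pi)$. In a *point-cloud instance*, every marginal is uniform on a list of $N$ rational points, with repetitions allowed. Each divergence is then at most $\log N$, so

$$0\le S_\epsilon-S_0\le M\epsilon\log N. \tag{2}$$

### 2.2 Finite-rank kernel approximation

**Assumption 1 (Kernel regularity).** The kernel $k(x,x')=k_0(x-x')$ is nonnegative and positive semidefinite on $\mathbb R^d$, with $k_0(0)=1$. In addition:

1. $k_0$ is Lipschitz. On a punctured neighborhood of $0$, it is $C^1$ and smaller than $1$.
2. Its values can be computed to accuracy $\xi$ in time polynomial in the input length and $1/\xi$.
3. $k$ has infinite rank on $\mathcal X$.

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^d$, and put $\Phi(x)=k(x,\cdot)$. Define the *truncation rank*

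$$\mathsf r(\delta)=\min\Big\{\dim E:\ E\subset\mathcal H\text{ a subspace},\ \sup_{x\in\mathcal X}\operatorname{dist}(\Phi(x),E)^2\le\delta\Big\}.$$

A Mercer expansion of $k$ with $\eta_R\le\delta$ gives $\mathsf r(\delta)\le R$. Infinite rank implies $\mathsf r(\delta)\to\infty$ as $\delta\to0$. Consequently,

$$\vartheta(n)=\sup\{t>0:\ t\,\mathsf r(e^{-t})\le\log n\}$$

tends to infinity and is $o(\log n)$.

**Proposition 2 (Standard kernels).** For every fixed rational bandwidth $\ell>0$, the following kernels satisfy Assumption 1 and have the stated orders as $t,n\to\infty$.

| Kernel | $k_0(x)$, up to normalization | $\mathsf r(e^{-t})$ | $\vartheta(n)$ |
|---|---|---|---|
| Periodized RBF | $\sum_{w\in\mathbb Z^d}e^{-\lVert x+w\rVert^2/2\ell^2}$ | $t^{d/2}$ | $(\log n)^{\frac2{d+2}}$ |
| RBF | $e^{-\lVert x\rVert^2/2\ell^2}$ | $(t/\log t)^d$ | $(\log n)^{\frac1{d+1}}(\log\log n)^{\frac d{d+1}}$ |
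| Rational quadratic | $(1+\lVert x\rVert^2/2\ell^2)^{-1}$ | $t^d$ | $(\log n)^{\frac1{d+1}}$ |
| Exponential | $e^{-\lVert x\rVert/\ell}$ | $e^{\Theta(t)}$ | $\log\log n$ |

These are standard width estimates. A proof is given in Appendix A.

### 2.3 Variational lifting

Write $\gamma_{ij}=\langle g_i,g_j\rangle$ with unit vectors $g_i\in\mathbb R^M$, and put

$$V\pi=\sum_i\int g_i\otimes\Phi(x)\otimes z\,d\pi^i,\qquad\text{so that }\|V\pi\|\le M.$$

Expanding the square gives the lifting used by Wu et al.:

$$F(\pi)=G(\pi)-2\|V\pi\|^2=\min_A\big\{2\|A\|^2+G(\pi)-4\langle A,V\pi\rangle\big\}. \tag{3}$$

Here $G$ is the entropic term plus the linear term $2\sum_{i,j}\gamma_{ij}\iint k(x,x')\|z\|^2\,d\mu^j(x')\,d\pi^i(x,z)$. For fixed $A$, minimizing over $\pi$ amounts to $M$ linear entropic transport problems. On point clouds these are convex programs, solvable to accuracy $\delta$ in time $\mathrm{poly}$.

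## 3 Theoretical Analysis

### 3.1 Running Time

**Theorem 3 (Complexity of JK-EGW).** Under Assumption 1, there are constants $C,c>0$ for which the following statements hold on point-cloud instances.

(a) For every rational $\epsilon\in[0,1]$, $S_\epsilon$ can be computed within $\delta$ in time $\mathrm{poly}\cdot\delta^{-C\mathsf r(\delta/C)}$.

(b) Assume ETH. No algorithm running in time $\mathrm{poly}\cdot\delta^{-c\,\mathsf r(\delta^c)}$ computes $S_\epsilon$ within $\delta$ for all instances and all $\delta$, even if it may choose $\epsilon\in[0,\delta]$.

(c) For the exponential kernel, the task in (b) cannot be done in time $\mathrm{poly}$ unless $\mathrm P=\mathrm{NP}$.

For the first three kernels of Proposition 2, $\mathsf r(\delta^c)\asymp\mathsf r(\delta/C)$, so the bounds match up to the constant in the exponent. For the RBF kernel, the complexity is

$$\exp\Theta\!\left(\frac{\log^{d+1}(1/\delta)}{(\log\log(1/\delta))^d}\right).$$

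For the exponential kernel, the bounds give the coarser conclusion $\exp(\delta^{-\Theta(1)})$.

### 3.2 Sample Complexity

An estimator receives $\epsilon$ and $n$ independent samples from each of $\mu^1,\dots,\mu^M,\nu$. It is *polynomial-time* if it is a randomized algorithm that reads binary digits of these inputs and stops after $n^{O(1)}$ steps. Its risk is

$$\mathcal R_n(\hat S)=\sup_{\mu^1,\dots,\mu^M,\ \nu,\ \epsilon\in(0,1]}\mathbb E\,|\hat S-S_\epsilon|.$$

**Theorem 4 (The polynomial-time rate).** Suppose Assumption 1 holds.

(a) The plug-in estimator has risk $O(n^{-1/\max\{d,d_z,3\}})$.

(b) Some polynomial-time estimator has risk $O(e^{-\vartheta(n)})$.

(c) Assume randomized ETH. For every polynomial-time estimator, there is $C$ such that $\mathcal R_n\ge e^{-C\vartheta(n)}$ for infinitely many $n$.

Since $\vartheta(n)=o(\log n)$, part (c) excludes every polynomial rate. Its proof uses $\epsilon=n^{-o(1)}$ and a reference with $n^{o(1)}$ atoms, which could be given to the estimator exactly. It does not exclude a parametric rate at fixed $\epsilon$. It does restrict how the constant in such a rate can grow, as the following comparison with (1) shows.

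**Corollary 5 (The trade-off between sampling and truncation).** Let $k$ be the periodized RBF kernel. Fix a rational $a>0$ and put $\bar\eta_R=2^{-\lceil aR^{2/d}\rceil}$. Consider guarantees

$$\mathbb E|\hat S-S_\epsilon|\le D_R\,n^{-1/2}+C\bar\eta_R\qquad\text{at }\epsilon=\bar\eta_R,$$

valid for all $n$, $R$ and marginals. Some polynomial-time estimator satisfies one with $D_R=\epsilon^{-O(R)}$. Under randomized ETH, every such guarantee for a polynomial-time estimator has $D_R\ge\epsilon^{-cR}$ for some $c>0$ and infinitely many $R$.

The sequence $\bar\eta_R$ has the form of the Mercer tail bound in Proposition 2 of Wu et al. Thus an efficient estimator cannot replace the factor multiplying $n^{-1/2}$ in (1) by $\epsilon^{-o(R)}$.

### 3.3 Proof Sketch

All the lower bounds follow from one reduction.

**Proposition 6 (Hard instances).** Under Assumption 1, there are an integer $C_1$ and integers $b=b(m)\to\infty$ satisfying

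$$b\,\mathsf r(2^{-b/2})\le C_1m \tag{4}$$

for large $m$, with the following property. Put $\delta_m=2^{-C_1b}$. From an $m$-vertex graph, one can compute $b$, a point-cloud instance and a rational $s^*$ in time $2^{O(b)}$, such that for every $\epsilon\in[0,\delta_m]$,

$$S_\epsilon<s^*-\delta_m\ \text{ if the graph is 3-colorable},\qquad S_\epsilon>s^*+\delta_m\ \text{ otherwise}.$$

We first encode coloring as a binary concave quadratic problem of rank about $m/b$. Two heavy atoms in each marginal then create a planar assignment cost, which we program by slightly moving the other latent atoms. This cost confines the remaining mass to disjoint cycles, each of which has two matchings and so represents one bit.

Reflecting a latent atom across the line through the two heavy atoms does not change the assignment cost. We use these reflections to make each bit add a prescribed vector to the feature moment, up to a small error. All sizes are polynomial in $2^b$, while the available rank is $\Omega(\mathsf r(2^{-b}))$.

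The full proofs are in Appendices B and D.

## 4 Optimization for Finitely Supported References

The hard references have many atoms, although these cluster around only four points. For the RBF kernels, many atoms are necessary.

**Theorem 7 (An approximation scheme).** Let $k$ be the RBF or periodized RBF kernel. Consider a point-cloud instance in which $\nu$ has at most $L$ distinct atoms. For every rational $\epsilon\in[0,1]$, Algorithm 1 finds couplings with $F(\pi)\le S_\epsilon+\delta$ in time $\mathrm{poly}\cdot\delta^{-O(L^d)}$.

For fixed $L$, taking $\delta=1/n$ attains the rate of Theorem 4(a) in polynomial time.

Fix a global minimizer $\pi^*$, put $A^*=V\pi^*$, and define

$$\Delta(\pi)=F(\pi)-F(\pi^*)+2\|V\pi-A^*\|^2=G(\pi)-G(\pi^*)-4\langle A^*,V\pi-A^*\rangle. \tag{5}$$

The second equality follows from (3). For feasible $\pi$, $\Delta(\pi)$ bounds both $F(\pi)-S_\epsilon$ and $2\|V\pi-A^*\|^2$.

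**Proposition 8 (Finitely many determining modes).** In the setting of Theorem 7, there is an explicit orthogonal projection $\Pi$ of rank $O(L^d)$, independent of the data, $\epsilon$ and $\delta$, such that every feasible $\pi$ satisfies

$$\|(I-\Pi)(V\pi-A^*)\|\le\tfrac1{32}\sqrt{\Delta(\pi)}.$$

An alternating step therefore reduces the error outside the range of $\Pi$, and only that range needs to be searched.

**Algorithm 1 (Branching alternating minimization).** Call Search$(0,M)$ and return the recorded couplings with the smallest objective. The procedure Search$(A,r)$ is:

1. Compute a feasible $\pi_A$ that minimizes $G(\pi)-4\langle A,V\pi\rangle$ to within $r^2$.
2. If $32r^2\le\delta$, record $\pi_A$ and return.
3. Otherwise, take an $(r/8)$-net of the ball of radius $3r$ in the range of $\Pi$. For every net point $w$, call Search$(V\pi_A+w,\ r/2)$.

The update with $w=0$ is that of Wu et al. Theorem 7 and Proposition 8 are proved in Appendix C.

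## 5 Conclusion

At small regularization, and under ETH, the truncation rank governs the worst-case running time of JK-EGW. Under randomized ETH it also governs the best polynomial-time risk. For the RBF kernels, a reference with boundedly many atoms avoids this limit.

The lower bounds are asymptotic and choose the reference adversarially. They leave open the complexity for a fixed continuous reference, such as a uniform or Gaussian law, and the cases $d=1$ and $d_z=1$.

## Appendix A. Proofs for Section 2

### A.1 Proof of Proposition 2

The regularity conditions are immediate, and infinite rank follows from the lower bounds below. We use the following observation. Suppose $\sup_{\mathcal X}|f|^2\ge\beta\|f\|_{\mathcal H}^2$ on a $p$-dimensional subspace. Every $E$ of smaller dimension is orthogonal to a nonzero $f$ in that subspace, and $|f(x)|\le\|f\|_{\mathcal H}\operatorname{dist}(\Phi(x),E)$. Hence $\mathsf r(\delta)\ge p$ for $\delta<\beta$.

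The two RBF kernels have feature coordinates

$$\begin{aligned}
&\sqrt{\lambda_\alpha}\,e^{2\pi\mathrm i\alpha\cdot x},&&\lambda_\alpha\propto e^{-2\pi^2\ell^2\|\alpha\|^2},&&\alpha\in\mathbb Z^d&&\text{(periodized)},\\
&\sqrt{\lambda_\alpha}\,e^{-\|x\|^2/2\ell^2}x^\alpha,&&\lambda_\alpha=\ell^{-2|\alpha|_1}/\alpha!,&&\alpha\in\mathbb N_0^d&&\text{(ordinary)}.
\end{aligned} \tag{6}$$

Keeping $|\alpha|_\infty<q$ leaves squared error at most $Ce^{-cq^2}$ and $C^q/q!$, respectively. On the span of the retained functions, Parseval's identity gives $\beta\ge e^{-Cq^2}$ in the first case. In the second case $\beta\ge q^{-Cq}$ for $q\ge2$, because the coefficients of a polynomial of coordinate degrees below $q$ are at most $C^q$ times its supremum on $\mathcal X$. This gives the first two rows.

Now suppose $k_0(x)=\int e^{\mathrm i\omega\cdot x}s(\omega)\,d\omega$. By Parseval's identity, the Gram matrix on $q^d$ grid points of spacing $1/q$ has smallest eigenvalue at least $(2\pi q)^d\inf_{[-\pi q,\pi q]^d}s$. On the span of their features, $\beta$ is therefore at least this infimum.

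For the exponential kernel, $s(\omega)\propto(1+\ell^2\|\omega\|^2)^{-(d+1)/2}$, and a net of $\mathcal X$ gives $\mathsf r(\delta)\le C\delta^{-d}$.

For the rational quadratic kernel,

$$s(\omega)\propto\int_0^\infty u^{-d/2}e^{-u-\ell^2\|\omega\|^2/2u}\,du.$$

Restricting to $u\in[q,q+1]$ gives $\beta\ge e^{-Cq}$. This kernel is analytic near $\mathcal X^2$. Tensor Chebyshev interpolation $I_q$ on $q^d$ nodes thus satisfies

$$\|\Phi(x)-I_q\Phi(x)\|^2=\big[((I-I_q)\otimes(I-I_q))k\big](x,x)\le Ce^{-cq}.$$

The last column follows by inverting $t\mapsto t\,\mathsf r(e^{-t})$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 6

We use four lemmas, proved in Appendix D.

**Lemma 9 (Coloring at low rank).** Let $R\ge2$. From a graph with at most $bR$ vertices, one can compute in time $(R3^b)^{O(1)}$ a polynomial

$$P(s)=\beta_0+\sum_{j=1}^J\beta_js_j-\Big\|\sum_{j=1}^Js_ja_j\Big\|^2,\qquad\beta_j\in\mathbb Z,\quad a_j\in\mathbb Z^R,$$

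with $J,|\beta_j|,\|a_j\|\le(R3^b)^{O(1)}$. Its minimum on $\{0,1\}^J$ is $0$ if the graph is 3-colorable, and at least $1$ otherwise.

**Lemma 10 (A chart).** There are rational points $y_1,y_2\in\mathcal X$ and $u_0\in\mathbb R^2$, rational numbers $\rho,c_0>0$, and a Lipschitz map $\chi:[-1,2]^d\to\mathcal X$ with the following properties.

1. The map $u(x)=(2k(x,y_1),k(x,y_2))$ satisfies $u(\chi(t))=u_0+\rho(t_1,t_2)$.
2. The values $k(y_1,y_2)$ and $k(\chi(t),y_j)$ are at most $1-c_0$.
3. $\chi([0,1]^d)$ has nonempty interior, and $\chi$ is computable to accuracy $\xi$ in time polynomial in $1/\xi$.

Let $S_0^{(1)}$ denote the unregularized value for one modality. Put $\zeta_1=(-\frac12,0)$ and $\zeta_2=(\frac12,0)$ in the first coordinate plane of $\mathbb R^{d_z}$.

**Lemma 11 (Heavy atoms).** Let $\mathcal V,\mathcal E$ be index sets of size $N_0$. Take points $x_v$ in the image of $\chi$, labels $\sigma_e\in\{0,1\}$, and vectors $c_e\in\mathbb R^2$ of norm at most $Z$, where $Z\ge1$. For a bijection $\psi:\mathcal V\to\mathcal E$, define

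$$\mathcal F(\psi)=\sum_{v,v'}\sigma_{\psi(v)}(1-\sigma_{\psi(v')})\,k(x_v,x_{v'})+\sum_v\langle u(x_v),c_{\psi(v)}\rangle.$$

Let $B\ge CN_0^2Z$ be an integer. Define the planar point $z_e$ by $\|z_e-\zeta_j\|^2=1+3c_{e,j}/B$ for $j=1,2$, choosing it above the horizontal axis exactly when $\sigma_e=1$.

Let $\mu$ be uniform on $2B$ copies of $y_1$, $B$ copies of $y_2$, and the $x_v$. Define $\nu$ likewise from $\zeta_1,\zeta_2$ and the $z_e$. With $N=3B+N_0$ and $c_*=4B^2k(y_1,y_2)+2B\sum_v\langle u(x_v),(1,1)\rangle$,

$$\big|N^2S_0^{(1)}-c_*-6\min_\psi\mathcal F(\psi)\big|\le1.$$

**Lemma 12 (Routing).** For positive integers $J,Q,q$, put $h=1/(4qJQ)$. The grid graph on $h\mathbb Z^2\cap[-1,2]^2$ contains $J$ explicit vertex-disjoint cycles, each containing $Q$ vertex-disjoint subpaths, called *sweeps*. Every sweep has a vertex within $1/q$ of every point of $[0,1]^2$.

**Step 1: an orthonormal system with bounded coefficients.** Fix $b$ and put $\tau=2^{-b}$. Since $k_0$ is Lipschitz,

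$$\|\Phi(\chi(t))-\Phi(\chi(t'))\|^2\le C\|t-t'\|. \tag{7}$$

Choose a grid $\mathcal G\subset[0,1]^d$ of size $2^{O(b)}$ whose features approximate all of $\Phi(\chi([0,1]^d))$ within $\sqrt\tau/2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix of these features after subtracting their mean. From approximate eigenvalues, compute $R_b\le|\mathcal G|$ such that $\lambda_r\ge\tau/8$ for $r\le R_b$ and $\lambda_r\le\tau/4$ for $r>R_b$.

The mean and the leading $R_b$ principal directions span a space within $\sqrt\tau/2$ of every grid feature, and hence within $\sqrt\tau$ of every point of $\Phi(\chi([0,1]^d))$. A fixed number $C_0$ of translates of $\chi([0,1]^d)$ covers $\mathcal X$. Translations are isometries of $\mathcal H$, so

$$\mathsf r(2^{-b})\le C_0(R_b+1). \tag{8}$$

The leading unit eigenvectors $e_r$ have coordinate sum zero. The vectors

$$f_r=\lambda_r^{-1/2}\sum_{t\in\mathcal G}e_r(t)\,\Phi(\chi(t)),\qquad r\le R_b,$$

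are therefore orthonormal. Write $\iota a=\sum_ra_rf_r$ for the resulting isometry from $\mathbb R^{R_b}$ into $\mathcal H$.

Now let $b$ be the least positive integer with $bR_b\ge m$. It exists by (8) and tends to infinity with $m$. For large $m$, both $R_{b-1}$ and $R_b$ are at least $2$, and

$$b\,\mathsf r(2^{-b/2})\le bC_0(R_{b-1}+1)\le4C_0(b-1)R_{b-1}<4C_0m.$$

This proves (4). Apply Lemma 9 with $R=R_b$, and let the integer $H=2^{O(b)}$ bound $J$, $|\beta_j|$ and $\|a_j\|$.

**Step 2: alternating sums.** Put $T=10^3H^3|\mathcal G|$. The vector $T\iota a_j$ is a combination of grid features whose coefficients have size $2^{O(b)}$ and sum to zero. Round them to integers, and adjust one to restore the zero sum. List the negative and positive units alternately, padding with cancelling pairs. For a common even $Q=2^{O(b)}$, this gives $t_{j,l}\in\mathcal G$ with

$$\Big\|T\iota a_j-\sum_{l=1}^Q(-1)^l\Phi(\chi(t_{j,l}))\Big\|\le2|\mathcal G|.$$

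**Step 3: one cycle per variable.** Apply Lemma 12 with $q=\lceil CQ^2\rceil$, where $C$ is the constant in (7). Let $\mathcal V$ and $\mathcal E$ be the vertices and edges of the cycles, so that $N_0=2^{O(b)}$. Orient the cycles, and write $e^-(v)$ and $e^+(v)$ for the incoming and outgoing edges at $v$.

Number the sweeps of cycle $j$ in cyclic order. On sweep $l$, mark a vertex $v_{j,l}$ within $1/q$ of the first two coordinates of $t_{j,l}$. Set $x_v=\chi(v,t')$, where $t'$ consists of the last $d-2$ coordinates of $t_{j,l}$ if $v=v_{j,l}$, and $t'=0$ if $v$ is unmarked.

By (7), the vector $w_j=\sum_l(-1)^l\Phi(x_{v_{j,l}})$ satisfies $\|w_j-T\iota a_j\|\le2|\mathcal G|+1\le3|\mathcal G|$. For every $s\in\{0,1\}^J$, it follows that

$$\Big|\,\big\|\textstyle\sum_js_jw_j\big\|^2-T^2\big\|\sum_js_ja_j\big\|^2\Big|\le6TH^3|\mathcal G|+9H^2|\mathcal G|^2\le T^2/100. \tag{9}$$

Choose labels $\sigma_e\in\{0,1\}$ so that $\sigma_{e^+(v)}-\sigma_{e^-(v)}$ equals $(-1)^l$ at $v_{j,l}$ and zero at unmarked vertices. This is possible because the signs alternate and $Q$ is even.

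The bijections that send every vertex to an incident edge are exactly the maps $\psi_s$, which use $e^+$ on cycle $j$ if $s_j=1$ and $e^-$ if $s_j=0$. Put

$$\Sigma_s=\sum_v\sigma_{\psi_s(v)}\Phi(x_v),\qquad\Sigma=\sum_v\Phi(x_v).$$

Then $\Sigma_s=\Sigma_0+\sum_js_jw_j$. The first term of $\mathcal F(\psi_s)$ is thus

$$\langle\Sigma_s,\Sigma-\Sigma_s\rangle=\langle\Sigma_0,\Sigma-\Sigma_0\rangle+\sum_js_j\langle w_j,\Sigma-2\Sigma_0\rangle-\Big\|\sum_js_jw_j\Big\|^2. \tag{10}$$

**Step 4: the assignment cost.** Set $\theta_j=T^2\beta_j-\langle w_j,\Sigma-2\Sigma_0\rangle$. On cycle $j$, choose one edge $e$, with tail $v$ and head $v'$, and put $p_e=\theta_j(v-v')/h^2$. Put $p_e=0$ on all other edges. Since $\psi_s$ matches the chosen edge to its tail exactly when $s_j=1$,

$$\sum_v\langle v,p_{\psi_s(v)}\rangle=\text{const}+\sum_j\theta_js_j. \tag{11}$$

Let $m_e$ be the midpoint of $e$, and define $c_e=(p_e-2\Lambda m_e)/\rho$, with $\Lambda$ chosen below. We have $u(x_v)=u_0+\rho v$. Completing the square gives, for every bijection $\psi$,

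$$\sum_v\langle u(x_v),c_{\psi(v)}\rangle=\text{const}+\Lambda\sum_v\Big(\|v-m_{\psi(v)}\|^2-\frac{h^2}4\Big)+\sum_v\langle v,p_{\psi(v)}\rangle.$$

Each bracket is zero if $v$ is incident to $\psi(v)$, and at least $h^2$ otherwise. The other nonconstant terms of $\mathcal F$ have total absolute value at most $U=N_0^2+3\sum_j|\theta_j|/h$. Choose an integer $\Lambda=2^{O(b)}$ with $\Lambda h^2>2U$. Every minimizer of $\mathcal F$ is then some $\psi_s$. By (9)–(11),

$$|\mathcal F(\psi_s)-\text{const}-T^2P(s)|\le T^2/100.$$

Lemma 11 now gives an instance with $N=2^{O(b)}$ and an explicit constant $c_{**}$ such that

$$\big|N^2S_0^{(1)}-c_{**}-6T^2\min P\big|\le0.06\,T^2+1.$$

**Step 5: precision.** The construction uses the $f_r$ only through their inner products and their bounded zero-sum coefficients. An approximate eigendecomposition, followed by centering, gives such vectors with Gram matrix within $2^{-Cb}$ of the identity, for any fixed $C$, in time $2^{O(b)}$. For large $C$, this adds at most $T^2/100$ to (9).

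The cycles, marks and labels are exact discrete data. Given these, the points $x_v,z_e$ and the constant $c_{**}$ can be computed within $2^{-Cb}$ in time $2^{O(b)}$. The value $S_0^{(1)}$ is Lipschitz in the points. We therefore obtain a rational instance and a rational $c_{**}$ with

$$\big|N^2S_0^{(1)}-c_{**}-6T^2\min P\big|\le T^2. \tag{12}$$

**Step 6: modalities and regularization.** Give every modality the distribution $\mu$. For $\pi,\pi'\in\Gamma(\mu,\nu)$, the form $\mathcal Q(\pi,\pi')=\iint k(x,x')\|z-z'\|^2\,d\pi\,d\pi'$ satisfies

$$\mathcal Q(\pi,\pi')=\tfrac12\mathcal Q(\pi,\pi)+\tfrac12\mathcal Q(\pi',\pi')+\Big\|\int\Phi(x)\otimes z\,d(\pi-\pi')\Big\|^2\ge S_0^{(1)}.$$

Equality holds when both couplings equal the same minimizer. Hence $S_0=\bar\gamma S_0^{(1)}$, where $\bar\gamma=\sum_{i,j}\gamma_{ij}\ge1$.

Put $s^*=\bar\gamma(c_{**}+3T^2)/N^2$. By (12), $S_0\le s^*-N^{-2}$ for colorable graphs and $S_0\ge s^*+N^{-2}$ otherwise. Choose $C_1\ge4C_0$ so that $\delta_m(1+M\log N)<N^{-2}$, and apply (2). ∎

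### B.2 Proof of Theorem 3

(a) Put $\xi=\delta/C$. The $MN\times MN$ affinity matrix $W$ is a sum of positive semidefinite matrices, one of rank at most $M\mathsf r(\xi)$ and one of trace at most $MN\xi$. An approximate eigendecomposition therefore gives a factored positive semidefinite matrix $W'$ of rank at most $M\mathsf r(\xi)$, with $\|W-W'\|_{\rm op}\le3MN\xi$.

The quadratic part of $F$ is $\langle W,D\rangle$, where

$$D_{aa'}=N^{-2}\big(m_a+m_{a'}-2\langle\bar z_a,\bar z_{a'}\rangle\big).$$

Here $\bar z_a$ and $m_a$ are the conditional means of $z$ and $\|z\|^2$ at data point $a$. The nuclear norm of $D$ is at most $4M/N$. Replacing $W$ by $W'$ thus changes $F$ by at most $12M^2\xi$.

For $W'$, the variable $A$ in (3) ranges over a bounded ball of dimension $p\le Md_z\mathsf r(\xi)$. The expression in braces equals $F(\pi)+2\|A-V\pi\|^2$, so restricting $A$ to a $\sqrt\xi$-net costs at most $2\xi$. A cubic grid of mesh about $\sqrt{\xi/p}$ gives such a net with $(C/\sqrt\xi)^p$ points. Solve the transport problems at every net point.

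(b) By (4) and $\mathsf r\to\infty$, we have $b=o(m)$. If $c\le1/(2C_1)$, then $\delta_m^c\ge2^{-b/2}$, and (4) gives $\delta_m^{-c\,\mathsf r(\delta_m^c)}\le2^{cC_1^2m}$. By Proposition 6, the algorithm would decide 3-colorability in time $2^{cC_1^2m+o(m)}$. This contradicts ETH if also $c<c_E/C_1^2$.

(c) For the exponential kernel, (4) gives $b=O(\log m)$. The reduction takes polynomial time, and $1/\delta_m$ is polynomial in $m$. ∎

### B.3 Proof of Theorem 4

(a) Take $W_1$-optimal couplings from $\mu^i$ to $\tilde\mu^i$ and from $\nu$ to $\tilde\nu$. Apply their Markov kernels independently to the two coordinates of $\pi^i$. This maps $\mu^i\otimes\nu$ to $\tilde\mu^i\otimes\tilde\nu$, so it does not increase the divergence. The quadratic integrand is Lipschitz. By symmetry,

$$|S_\epsilon-\tilde S_\epsilon|\le C\Big(\sum_iW_1(\mu^i,\tilde\mu^i)+W_1(\nu,\tilde\nu)\Big),$$

uniformly in $\epsilon$. On a bounded subset of $\mathbb R^D$ with $D\ge3$, the expected empirical $W_1$ error is $O(n^{-1/D})$, uniformly over distributions (Fournier and Guillin, 2015).

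(b) Round the samples and $\epsilon$ to $O(\log n)$ bits, which changes the empirical value by $O(1/n)$. Run Theorem 3(a) for $\delta=2^{-1},\dots,2^{-\lceil\log_2n\rceil}$, stopping each run after $n^{C'}$ steps. Return the most accurate completed answer, or zero if there is none.

If $\delta>Ce^{-\vartheta(n)}$, then $\delta^{-C\mathsf r(\delta/C)}\le n^C$, so that run finishes when $C'$ is large enough. The computational error is $O(e^{-\vartheta(n)})$. This dominates the error in (a), because $\vartheta(n)=o(\log n)$.

(c) Suppose the estimator runs in time $O(n^p)$, with $p\ge1$ an integer. Given a graph, build the instance of Proposition 6 and run the estimator on

$$n=2^{\lceil c_Em/(2p)\rceil} \tag{13}$$

samples from it, with $\epsilon=\delta_m$. Sampling by rejection has negligible failure probability, and the total time is $2^{c_Em/2+o(m)}$. By Markov's inequality, an expected error of $o(\delta_m)$ would contradict randomized ETH.

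Put $t=(b/2)\log2$. By (4) and (13), $t\,\mathsf r(e^{-t})\le C_2\log n$ for a constant $C_2\ge1$. Monotonicity of $\mathsf r$ gives $\vartheta(n)\ge t/C_2$. A risk below $e^{-4C_1C_2\vartheta(n)}$ for all large $n$ would thus give expected error at most $e^{-4C_1t}=\delta_m^2$, which is impossible. ∎

### B.4 Proof of Corollary 5

By Proposition 2, $\mathsf r(\bar\eta_R)=O(R)$. Hence $e^{-\vartheta(n)}\le\bar\eta_R$ once $n\ge\bar\eta_R^{-CR}$. The estimator of Theorem 4(b) satisfies the guarantee for these $n$. Its risk is bounded, so $D_R=\bar\eta_R^{-O(R)}$ covers all smaller $n$.

For the converse, use (13) and let $R$ be least with $\bar\eta_R\le\delta_m^2$. Then $R=O(b^{d/2})$. By Proposition 2 and (4),

$$R\log(1/\bar\eta_R)=O(b^{1+d/2})=O(m)=O(\log n).$$

Suppose $D_R<\bar\eta_R^{-cR}$ for all large $R$. For sufficiently small $c$, this gives $D_R\le n^{1/4}$. The expected error at $\epsilon=\bar\eta_R\le\delta_m$ is then at most $n^{-1/4}+C\delta_m^2$, which is $o(\delta_m)$ because $b=o(m)$. This contradicts randomized ETH as before. ∎

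## Appendix C. Proofs for Section 4

Let $\Pi_q$ project onto the coordinates in (6) with $|\alpha|_\infty<q$. The following lemma is proved in Appendix D.

**Lemma 13 (Sparse combinations).** For either RBF kernel, there is $C$ such that, whenever $q\ge CL$, every $f=\sum_{l=1}^Lc_l\Phi(x_l)$ with $x_l\in\mathcal X$ satisfies $\|(I-\Pi_q)f\|\le e^{-q}\|\Pi_qf\|$.

### C.1 Proof of Proposition 8

Let $\Pi=I\otimes\Pi_q\otimes I$, of rank $p\le Md_z(2q)^d$. Choose $q=O(L)$ so that Lemma 13 applies and $\sqrt2\,pe^{-q}\le1/32$. Merge repeated atoms, so that couplings are matrices with at most $L$ columns.

Each $\pi^i-\pi^{*i}$ is a circulation on a bipartite graph. Repeatedly removing directed simple cycles gives $\pi-\pi^*=\sum_c\xi_c$. Each $\xi_c$ is a circulation on one simple cycle in one modality, and its nonzero entries have the signs of the corresponding entries of $\pi-\pi^*$.

A simple cycle visits at most $L$ data points. Applying Lemma 13 to each latent coordinate gives

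$$\|(I-\Pi)V\xi_c\|\le e^{-q}\|\Pi V\xi_c\|. \tag{14}$$

For a set $\mathcal S$ of cycles, put $\pi_{\mathcal S}=\pi^*+\sum_{c\in\mathcal S}\xi_c$. It has the right marginals and lies entrywise between $\pi^*$ and $\pi$, so it is feasible. Moreover, $\pi_{\mathcal S}+\pi_{\mathcal S^c}=\pi^*+\pi$. By the second expression in (5), $\Delta$ is a sum of convex functions of single entries. Therefore

$$\Delta(\pi_{\mathcal S})+\Delta(\pi_{\mathcal S^c})\le\Delta(\pi^*)+\Delta(\pi)=\Delta(\pi).$$

Both terms on the left are nonnegative. The first expression in (5) now gives

$$\Big\|\sum_{c\in\mathcal S}V\xi_c\Big\|\le\sqrt{\Delta(\pi)/2}\qquad\text{for every }\mathcal S.$$

For a unit vector $e$, split the cycles by the sign of $\langle V\xi_c,e\rangle$ to obtain $\sum_c|\langle V\xi_c,e\rangle|\le\sqrt{2\Delta(\pi)}$. Summing over an orthonormal basis of the range of $\Pi$ gives $\sum_c\|\Pi V\xi_c\|\le p\sqrt{2\Delta(\pi)}$. Summing (14) over $c$ completes the proof. ∎

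### C.2 Proof of Theorem 7

Call a node $(A,r)$ *good* if $\|A-A^*\|\le r$. The root is good. At a good node, comparing $\pi_A$ with $\pi^*$ in step 1 gives

$$\Delta(\pi_A)\le4\langle A-A^*,V\pi_A-A^*\rangle+r^2\le2\sqrt2\,r\sqrt{\Delta(\pi_A)}+r^2.$$

Thus $\sqrt{\Delta(\pi_A)}\le4r$. By (5) and Proposition 8,

$$\|\Pi(V\pi_A-A^*)\|\le3r,\qquad\|(I-\Pi)(V\pi_A-A^*)\|\le r/8.$$

Some child is therefore within $r/4$ of $A^*$, and remains good after a numerical error of $r/4$. By the tail bounds following (6), that precision requires only the coordinates with $|\alpha|_\infty<q+O(\log(1/\delta))$.

By induction there is a good leaf. At that leaf, $F(\pi_A)-S_\epsilon\le16r^2\le\delta/2$. Evaluating every leaf within $\delta/4$ therefore selects $\delta$-optimal couplings. A cubic grid gives $C^p$ children per node, and the depth is $O(\log(1/\delta))$. The tree has $\delta^{-O(L^d)}$ nodes. ∎

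## Appendix D. Proofs of the Auxiliary Lemmas

### D.1 Proof of Lemma 9

Add isolated vertices and split the graph into $R$ groups of $b$ vertices. Identify the colorings of a group with $\{0,\dots,Y-1\}$, where $Y=3^b$. We use the following directions $\omega\in\mathbb Z^R$ and target sets $\mathcal T_\omega\subset\mathbb Z$.

- For each coordinate vector $e_r$, the targets are $0,\dots,Y-1$.
- For $e_r+Ye_{r'}$ with $r<r'$, the targets are $l+Yl'$, where $(l,l')$ properly colors the union of groups $r$ and $r'$.
- For $Ye_r-e_{r'}$ with $r<r'$, the targets are all $Yl-l'$ with $0\le l,l'<Y$.

If a target set is empty, output $P\equiv1$. Otherwise, the graph is 3-colorable exactly when some $y\in\mathbb R^R$ has $\langle\omega,y\rangle\in\mathcal T_\omega$ for all $\omega$. Also, $\sum_\omega\omega\omega^\top=\kappa I$, where $\kappa=1+(R-1)(1+Y^2)$.

For $\mathcal T_\omega=\{t_0<t_1<\cdots\}$, introduce bits $s_{\omega,i}$, $i\ge1$, and put

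$$t_\omega(s)=t_0+\sum_is_{\omega,i}(t_i-t_{i-1}),\qquad q_\omega(s)=t_0^2+\sum_is_{\omega,i}(t_i^2-t_{i-1}^2).$$

Define

$$P(s)=\kappa\sum_\omega q_\omega(s)-\Big\|\sum_\omega t_\omega(s)\,\omega\Big\|^2=\kappa\min_{y}\sum_\omega\Big[q_\omega(s)-2t_\omega(s)\langle\omega,y\rangle+\langle\omega,y\rangle^2\Big].$$

After expansion, $P$ has the required form and size.

For fixed $y$, the coefficient of $s_{\omega,i}$ in the bracket is $(t_i-t_{i-1})(t_i+t_{i-1}-2\langle\omega,y\rangle)$. The negative coefficients form an initial segment. The bracket is therefore minimized by setting an initial segment of the bits to $1$, and a segment of length $i$ gives the value $(t_i-\langle\omega,y\rangle)^2$. Hence

$$\min_sP(s)=\kappa\min_y\sum_\omega\operatorname{dist}(\langle\omega,y\rangle,\mathcal T_\omega)^2.$$

This is a nonnegative integer, and it vanishes exactly for colorable graphs. ∎

### D.2 Proof of Lemma 10

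On every small punctured ball about $0$, the gradients of $k_0$ span $\mathbb R^d$. Otherwise $k_0$ would be constant on a segment ending at $0$, contradicting Assumption 1. Choose small nonzero rational vectors $a_1,a_2$ at which the gradients are linearly independent.

Let $x_0$ be the center of $\mathcal X$, and put $y_j=x_0-a_j$. Then $u$ has rank two at $x_0$. Appending $d-2$ suitable coordinates to $u$ gives a map $\Psi$ that is a bi-Lipschitz $C^1$ diffeomorphism on a small closed rational cube $U$ around $x_0$. Take $U$ small enough to exclude $y_1$ and $y_2$. Property 2 then holds on $U$ by compactness.

Choose rational $t_0$ and $\rho>0$ with $t_0+\rho[-1,2]^d\subset\Psi(U)$, and set $\chi(t)=\Psi^{-1}(t_0+\rho t)$. This gives property 1 and the nonempty interior. Since $\Psi$ is bi-Lipschitz, searching a grid of mesh $c\xi$ in $U$ computes $\chi(t)$ within $\xi$. ∎

### D.3 Proof of Lemma 11

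The distance equations give $z_{e,1}=3(c_{e,1}-c_{e,2})/(2B)$ and $z_{e,2}^2=3/4+O(Z/B)$. Thus $z_e$ exists, lies in the unit ball, and is within $O(Z/B)$ of $(0,\pm\sqrt3/2)$.

At $\epsilon=0$, the objective is concave by (3). By Birkhoff's theorem, its minimum is attained at a bijection between the two lists. For such a bijection, let $\mathcal A_j$ be the list of data points sent to $\zeta_j$. Then $|\mathcal A_1|=2B$ and $|\mathcal A_2|=B$.

Replace each $\|z-z'\|^2$ by $0$ if $z=z'\in\{\zeta_1,\zeta_2\}$, and by $1$ otherwise. This changes $N^2F$ by at most $3N_0^2+18N_0Z$. The new value is a constant plus

$$\sum_{j=1}^2\ \sum_{x,x'\in\mathcal A_j}\big(1-k(x,x')\big). \tag{15}$$

Divide the data points into three types: copies of $y_1$, copies of $y_2$, and the $x_v$. If some $\mathcal A_j$ contains two types, it has at least $2(B-1)$ ordered pairs of different types. Then (15) is at least $2c_0(B-1)$.

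Otherwise, since $N_0<B$, the sizes force $\mathcal A_j$ to consist of all copies of $y_j$, and (15) is zero. For $B\ge CN_0^2Z$, every optimal bijection is of this second kind. It is thus described by some $\psi:\mathcal V\to\mathcal E$, and its exact cost is

$$N^2F=c_*+6\sum_v\langle u(x_v),c_{\psi(v)}\rangle+\sum_{v,v'}k(x_v,x_{v'})\,\|z_{\psi(v)}-z_{\psi(v')}\|^2.$$

Finally, $\|z_e-z_{e'}\|^2=3\cdot\mathbf 1\{\sigma_e\ne\sigma_{e'}\}+O(Z/B)$. The last sum therefore equals six times the first term of $\mathcal F(\psi)$, up to an error $O(N_0^2Z/B)\le1$. ∎

### D.4 Proof of Lemma 12

Consider the comb

$$\big([0,1]\times\{0\}\big)\ \cup\ \big(\{0,1/q,\dots,1\}\times[0,1]\big).$$

For $1\le i\le JQ$, let $D_i$ be the set of points at $\ell_\infty$ distance exactly $ih$ from it. Since $ih\le1/(4q)$, the thickened teeth are disjoint. The $D_i$ are therefore disjoint simple cycles in the grid.

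The part of $D_i$ in the closed upper half-plane is a path, which we take as a sweep. Given a point of $[0,1]^2$, consider the side of the nearest thickened tooth that faces it. That side has a vertex within $1/(2q)$ horizontally and $1/(4q)$ vertically of the point, hence within distance $1/q$.

It remains to merge consecutive groups of $Q$ cycles. For each $i<JQ$ not divisible by $Q$, take the grid square between the bottom sides of $D_i$ and $D_{i+1}$, over $[0,h]$ if $i$ is odd and over $[2h,3h]$ if $i$ is even. Replace its two horizontal edges by its two vertical edges. These squares are vertex-disjoint, and each replacement joins two cycles without touching a sweep. This leaves $J$ disjoint cycles with $Q$ sweeps each. ∎

### D.5 Proof of Lemma 13

By (6), the coordinates of $f$ are $\sqrt{\lambda_\alpha}\,m_\alpha$, where $m_\alpha=\sum_{l=1}^Lc_l'w_l^\alpha$. For the ordinary kernel, $w_l=x_l$ and $c_l'=c_le^{-\|x_l\|^2/2\ell^2}$. For the periodized kernel, $w_{l,j}=e^{2\pi\mathrm ix_{l,j}}$ and $c_l'=c_l$.

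Let $t_1,\dots,t_L$ lie in the closed unit disc. Newton's interpolation formula gives, at each of these points,

$$t^p=\sum_{i=0}^{\min\{p,L-1\}}h_{p-i}(t_1,\dots,t_{i+1})\prod_{l\le i}(t-t_l),$$

where $h_{p-i}$ is the complete homogeneous symmetric polynomial. It has $\binom pi$ terms. The absolute values of the coefficients of the right side, as a polynomial in $t$, thus sum to at most $\sum_i\binom pi2^i\le3^p$.

Apply this in every coordinate, using $w_{l,j}^{-1}$ for negative exponents. We obtain

$$|m_\alpha|\le3^{|\alpha|_1}\max_{|\beta|_\infty<L}|m_\beta|.$$

For $q\ge L$, it follows that

$$\|(I-\Pi_q)f\|^2\le\frac{\sum_{|\alpha|_\infty\ge q}9^{|\alpha|_1}\lambda_\alpha}{\min_{|\beta|_\infty<L}\lambda_\beta}\ \|\Pi_qf\|^2.$$

For the ordinary kernel, the ratio is at most $C^q(L!)^d/q!$, which is at most $(Ce)^qq^{-q/2}$ when $q\ge2dL$. For the periodized kernel, it is at most $\exp(CL^2+Cq-cq^2)$. Both bounds are at most $e^{-2q}$ once $q$ is a sufficiently large constant multiple of $L$. ∎
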